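# Global Convergence of EM on the Sphere: From Two von Mises–Fisher Components to Curvature Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of von Mises–Fisher (vMF) distributions are the standard model for clustering unit vectors, and they are usually fitted by the EM algorithm. However, the global theory of EM for Gaussian mixtures does not cover them. This leaves two questions: (1) When does EM recover a vMF mixture from an arbitrary start? (2) Does learning the weights or the concentrations remove bad local maxima? We answer both for the population likelihood. For two equally weighted components, we prove that EM converges to the truth from every start outside an explicit null set. This holds in every dimension, for arbitrary mean directions, and whether the common concentration is known or learned. It fails for three or more components. If the weights are learned along with the concentration, it fails already for two components, because the curvature of the sphere can make a collapsed fit stable. We also construct bad local maxima when the weights are learned and the concentrations are either known or learned separately. The known-concentration construction extends to five Gaussians in the plane, so global convergence with free weights does not carry over from the line.

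## 1 Introduction

Text vectors and normalized neural embeddings lie on a unit sphere. Banerjee et al. (2005) introduced EM for clustering such data with vMF mixtures, with spherical $k$-means as a limiting case. EM never decreases the likelihood, but this does not say whether it finds the true clusters.

For **Gaussian** mixtures, much is known. Srebro (2007) asked whether the infinite-sample likelihood of a well-specified mixture can have a non-global local maximum. With equal weights and known covariance, EM converges globally for two components (Xu et al., 2016; Daskalakis et al., 2017), and bad local maxima appear at three (Jin et al., 2016). Learning the weights can remove such maxima (Xu et al., 2018). A recent preprint establishes global convergence with free weights on the line (arXiv:2612.34252). Appendix A.1 discusses further work.

For **vMF** mixtures, to our knowledge, the question has been open even for two components with general mean directions. The Gaussian proofs use translation invariance and independence of orthogonal coordinates, and the sphere has neither. We replace them by an identity relating the sphere to the ball. With it we prove (Theorem 1) that **EM converges globally for two equally weighted components**, even when it must also estimate the concentration.

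We then ask whether additional parameters help. We prove (Theorem 3) that **curvature can trap EM at a single cluster**, even when the data come from two almost perfectly separated ones. Theorems 4 and 6 show that **bad local maxima survive learned weights and any number of extra components**.

The table summarizes the results for $k$ components on $\mathbb S^{d-1}$. Its first three rows are complete classifications in $k$, for every $d\ge2$.

| Weights | Concentration | No bad local maxima | Bad local maxima can occur |
|---|---|---|---|
| equal | known | $k\le2$ | $k\ge3$ |
| equal | shared, learned | $k\le2$ | $k\ge3$ |
| learned | shared, learned | $k=1$ | $k\ge2$ |
| learned | known | $k=1$ | $k\ge4$, $d\ge3$ |
| learned | separate, learned | $k=1$ | $k\ge3$ |

Our contributions are as follows.

- We determine the exact basin of attraction of EM for two equally weighted vMF components.
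- We give an explicit threshold at which a collapsed fit becomes a local maximum.
- We construct bad local maxima in all five models, and for multivariate Gaussian mixtures with free weights.

## 2 Preliminary

Let $d\ge2$. Densities on $\mathbb S^{d-1}$ are taken with respect to the uniform probability measure.

**Definition 1 (vMF Distribution).** For $\theta=\kappa\mu$ with $\kappa\ge0$ and $|\mu|=1$, the vMF density is
$$K_\theta(x)=\frac{e^{\theta\cdot x}}{Z_d(\kappa)},\qquad Z_d(\kappa)=\Gamma(d/2)\,(2/\kappa)^{d/2-1}I_{d/2-1}(\kappa).$$
We write $\mathbb E_\theta$ for its expectation, $A_d=(\log Z_d)'$, and $c_d(\kappa)=A_d(\kappa)/\kappa$. We omit the subscript when it equals $d$.

The function $A$ increases from $0$ to $1$, and $\mathbb E_\theta x=c(|\theta|)\,\theta$.

**Models.** The data have density $p=\sum_{i=1}^k w_i^*K_{\kappa_i^*a_i}$, with distinct unit vectors $a_i$ and positive weights and concentrations. We fit $f=\sum_{j=1}^m w_jK_{\theta_j}$, where $\theta_j=\kappa_j\mu_j$.

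- The weights are *equal* ($m=k$ and $w_j=w_j^*=1/k$) or *learned* ($m\ge k$ and the $w_j>0$ are free).
- The concentration is *known* (all true and fitted values equal $\kappa^*$), *shared* (all true values equal $\kappa^*$, and one common $\kappa>0$ is fitted), or *separate* (each $\theta_j\in\mathbb R^d$ is free).

We write $\phi$ for the free parameters and $c^*=c(\kappa^*)$.

**Definition 2 (Bad Local Maximum).** A local maximum of $\ell(\phi)=\mathbb E_p\log f$ is *bad* if $f\ne p$. Its *gap* is $\mathrm{KL}(p\|f)$.

**Population EM.** Let $r_j=w_jK_{\theta_j}/f$ and $b_j=\mathbb E_p[r_jx]$. One EM step maximizes
$$Q(\phi'|\phi)=\sum_j\Big(\theta_j'\cdot b_j+\mathbb E_p[r_j]\big(\log w_j'-\log Z(|\theta'_j|)\big)\Big)$$
over $\phi'$. Thus $\mu_j^+=b_j/|b_j|$, learned weights become $\mathbb E_pr_j$, and a shared concentration solves $A(\kappa^+)=\sum_j|b_j|$. Jensen's inequality gives
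$$\ell(\phi')-\ell(\phi)\ge Q(\phi'|\phi)-Q(\phi|\phi),\tag{1}$$
with strict inequality if the responsibilities $r_j$ change. Every local maximum traps EM from an open set of starts (Lemma 6), so a bad one rules out global convergence.

## 3 Global Convergence with Equal Weights

### 3.1 Two Components

Theorem 1 shows that the sign of one inner product decides the outcome of EM.

**Theorem 1.** *Let $k=2$, let the weights be equal, and let the concentration be known or shared. Suppose that the initial directions satisfy*

**(A1)** $\ (\mu_1-\mu_2)\cdot(a_1-a_2)>0.$

*Then every EM step is defined, and $(\mu_1,\mu_2,\kappa)\to(a_1,a_2,\kappa^*)$. If the inner product is negative, the same holds with the labels exchanged. If it is zero, it remains zero as long as EM is defined. Moreover, $\ell$ has no bad local maximum.*

The proof is in Appendix B.1. Each EM step multiplies the relevant inner product by a positive factor. We show that the truth is the only fixed point satisfying (A1), and that the factor exceeds one near every fixed point where the inner product vanishes. Both facts rest on one inequality, Lemma 4.

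**Corollary 1.** *Under (A1), the convergence is eventually geometric. Run EM from the same start on $n$ independent samples. With probability tending to one, it converges to a point at distance $O_P(n^{-1/2})$ from the truth.*

> **Finding 1:** Two equally weighted vMF components are recovered from almost every start, with no separation condition.

### 3.2 Three or More Components

**Theorem 2.** *Let $d\ge2$ and $k\ge3$, with equal weights and known concentration. There are directions $a_1,\dots,a_k$ such that, for all large $\kappa^*$, there is a bad local maximum with gap $\Omega(\kappa^*)$.*

The proof, in Appendix B.2, adapts the construction of Jin et al. (2016). Corollary 2 below treats shared concentration.

> **Finding 2:** With equal weights, global convergence is guaranteed exactly when $k\le2$.

## 4 Local Maxima with Learned Weights and Concentrations

### 4.1 Collapse Under a Shared Concentration

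Suppose that $\bar a=\sum_iw_i^*a_i\ne0$. The best single vMF fit is $K_{\kappa_0\mu_0}$, where
$$\mu_0=\bar a/|\bar a|,\qquad A(\kappa_0)=A(\kappa^*)\,|\bar a|.$$
A fit is *collapsed* if all its components equal $K_{\kappa_0\mu_0}$. Define the tangential spread of the true directions by
$$\tau=\max_{|\xi|=1,\ \xi\perp\mu_0}\ \sum_iw_i^*(\xi\cdot a_i)^2.$$

**Theorem 3.** *Let $m\ge2$, let the concentration be shared, and let the weights be equal or learned. Every collapsed fit is a bad local maximum if*

**(A2)** $\ c^*+(1-dc^*)\,\tau<c(\kappa_0).$

*If the strict reverse inequality holds, no collapsed fit is a local maximum.*

The proof is in Appendix B.3. Coincident components can separate only in tangential directions. If the data spread mainly along the axis $\mu_0$, the fit responds by lowering its concentration. It then has too much tangential variance, and separating its components makes it worse.

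**Corollary 2.** *Fix $d\ge2$ and $\kappa^*>0$. With shared concentration, bad local maxima occur on a nonempty open set of true mixtures for every $k\ge3$ with equal weights, and for every $k\ge2$ with learned weights. The gap can tend to infinity as $\kappa^*\to\infty$.*

**Corollary 3.** *Let $p=\frac34K_{\kappa^*a}+\frac14K_{-\kappa^*a}$ with $\kappa^*\ge50d$. Fit two components with learned weights and shared concentration. From any initial weights and directions, and any initial concentration at most $1/8$, the fitted density converges to the collapsed one.*

> **Finding 3:** When the weights and a shared concentration are both learned, two components suffice to trap EM.

### 4.2 Learned Weights with Known Concentration

The preceding trap relies on an underestimated concentration. A different one exists when the concentration is correct.

**Theorem 4.** *Let $d\ge3$ and $m\ge k\ge4$, with learned weights, equal true weights and known concentration. For a nonempty open set of $(a_1,\dots,a_k)$, and for all large $\kappa^*$, there is a bad local maximum with gap $\Omega(\kappa^*)$.*

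**Theorem 5.** *In $\mathbb R^n$ with $n\ge2$, consider Gaussian mixtures with identity covariance and learned weights. For every $m\ge5$, there are equal-weight mixtures of five components whose $m$-component likelihood has a bad local maximum with arbitrarily large gap.*

The proofs are in Appendix B.4. We place all spare components on one true cluster. The geometry makes them lose more tail mass to their neighbors than they gain from other clusters. Their cluster then appears too narrow to split.

> **Finding 4:** Learning the weights does not remove bad local maxima once the sample space has dimension at least two.

### 4.3 Separate Concentrations

The last model is the full model of Banerjee et al. (2005).

**Theorem 6.** *Let $d\ge2$ and $m\ge k\ge3$, with learned weights and separate concentrations. There is a true mixture for which $\ell$ has a bad local maximum.*

The proof, in Appendix B.5, uses the strong maximum principle in the space of natural parameters.

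## 5 Conclusion

EM converges globally for two equally weighted vMF components with a common concentration, known or learned. The guarantee fails for three components, and it fails for two if both the weights and the concentration are learned. Extra components do not remove the bad local maxima in any of the three learned-weight models. General guarantees for these models must therefore restrict the initialization or the true mixture.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- A. Banerjee, I. Dhillon, J. Ghosh, S. Sra. Clustering on the unit hypersphere using von Mises–Fisher distributions. *JMLR*, 2005.
- C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
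- K. Fukumizu, S. Akaho, S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. *NIPS*, 2002.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- *Global convergence of EM for univariate Gaussian mixtures with free weights*. arXiv:2612.34252, 2026.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NIPS*, 2016.
- S. Nagarajan, I. Panageas. On the analysis of EM for truncated mixtures of two Gaussians. *ALT*, 2020.
- T. L. J. Ng. Penalized maximum likelihood estimator for mixture of von Mises–Fisher distributions. arXiv:2009.02921, 2020.
- W. Qian, Y. Zhang, Y. Chen. Global convergence of least squares EM for demixing two log-concave densities. *NeurIPS*, 2019.
- N. Srebro. Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? *COLT*, 2007.
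- G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge, 1944.
- N. Weinberger, G. Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. *JMLR*, 2022.
- Y. Wu, H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*, 2021.
- J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NIPS*, 2016.
- J. Xu, D. Hsu, A. Maleki. Benefits of over-parameterization with EM. *NeurIPS*, 2018.
- L. Yi, R. Douady, C. Chen. Decipher the modality gap in multimodal contrastive learning. arXiv:2510.03268, 2025.

## Appendix A: More Discussions

### A.1 Related Work

**Global convergence.** The closest predecessor of Theorem 1 is Xu et al. (2016), who treat two Gaussians with arbitrary means and known covariance. The midpoint and half-difference coordinates, and the preserved sign in (A1), follow their analysis. Wu and Zhou (2021) and Weinberger and Bresler (2022) obtain sharp finite-sample rates for symmetric Gaussian pairs.

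Beyond Gaussians, Qian et al. (2019) study a least-squares variant of EM for symmetric log-concave mixtures. Nagarajan and Panageas (2020) study Gaussians with means $\pm\mu$ under truncation, including rotation-invariant truncation. Antipodal vMF components are a limiting case of their model, while non-antipodal components are not. For vMF mixtures, Ng (2020) studies consistency of a penalized likelihood maximizer, which does not address whether EM reaches it.

**Local maxima.** The examples of Jin et al. (2016) have fixed weights. Their barrier is the likelihood lost when a spare component carries its weight away, and this barrier disappears when weights are learned. The Hessian test for coincident components is due to Fukumizu et al. (2002). We reprove the version we need in Lemma 8. Theorems 3–5 supply well-specified mixtures for which this test certifies a bad maximum.

### A.2 Limitations

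We do not determine the smallest bad $k$ in the last two rows of the table. With learned weights and known concentration, the cases $k\in\{2,3\}$ and the circle remain open. With separate concentrations, $k=2$ remains open. Corollary 1 is asymptotic, and its constants depend on the mixture.

## Appendix B: Proofs

Throughout, $\tilde{\mathbb E}_\theta$ denotes expectation under the density proportional to $e^{\theta\cdot x}$ on the unit **ball** of $\mathbb R^d$.

### B.1 Details of Theorem 1

Write the true parameters as $u^*\pm z^*$ and the fitted ones as $u\pm z$. Equal norms give $u^*\perp z^*$ and $u\perp z$. Put $U=|u^*|$ and $S=|z^*|>0$. The responsibilities are $(1\pm H)/2$, where $H=\tanh(z\cdot x)$.

When $z\ne0$, write $z=se$ with $s=|z|$, and put $t=e\cdot x$. For $|\theta|=\kappa^*$, the following quantities depend on $\theta$ only through $\sigma=e\cdot\theta$:
$$h(\sigma)=\tilde{\mathbb E}_\theta H,\qquad T(\sigma)=\mathbb E_\theta[tH]/c^*.$$
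Let $\sigma_\pm=e\cdot(u^*\pm z^*)$. We write $\bar\sigma,\bar h,\bar T$ for the averages of $\sigma,h,T$ over $\sigma_+$ and $\sigma_-$.

#### B.1.1 Proof of Theorem 1

**Step 1: The EM map.** Let $g=\mathbb E_p[xH]/c^*$. By (7) in Lemma 1,
$$g=\beta z+\bar h\,u^*+\eta\,(z\cdot z^*)\,z^*.\tag{2}$$
Here $\beta$ is the average of $\tilde{\mathbb E}_{u^*\pm z^*}[1-H^2]$, and $\eta$ is the average of $h'/s$ between $\sigma_-$ and $\sigma_+$. By Lemma 2, both are positive continuous functions of $z$. At $z=0$ we have $\beta=1$, $\eta=c_{d+2}(\kappa^*)$ and $\bar h=0$.

The vectors $b_1,b_2$ are $\frac{c^*}2(u^*\pm g)$. Put $N_\pm=|u^*\pm g|$. The new parameters are $\kappa^+(u^*\pm g)/N_\pm$. Here $\kappa^+=\kappa^*$ if the concentration is known, and $A(\kappa^+)=c^*(N_++N_-)/2$ if it is shared. Since $u^*\perp z^*$,
$$z^+\cdot z^*=M\,(z\cdot z^*),\qquad M=\lambda(\beta+\eta S^2),\qquad \lambda=\frac{\kappa^+}2\Big(\frac1{N_+}+\frac1{N_-}\Big).\tag{3}$$
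If $z\cdot z^*\neq0$, then $g\cdot z^*\ne0$, so $N_\pm>0$. Hence the step is defined and the sign is preserved. By (3), the value zero is preserved too.

**Step 2: Limit points.** The iterates are bounded, because
$$|b_1|+|b_2|\le\max_{|\nu_1|=|\nu_2|=1}\mathbb E_p\max_j\nu_j\cdot x<1.$$
The likelihood increases to a limit. By (1) and continuity, each limit point $\phi$ maximizes $Q(\cdot|\phi)$. We call any such $\phi$ a *fixed point*, allowing $\kappa=0$ or $N_+N_-=0$.

**Step 3: Convergence.** Assume (A1). By Theorem S1, each limit point either is the truth or has $z\cdot z^*=0$.

Points of the second kind have $f\ne p$. Indeed, comparing the even parts of $\log f$ and $\log p$ shows that $f=p$ forces $z=\pm z^*$. All limit points have the same likelihood, so if the truth is one of them, it is the only one.

Otherwise $z\cdot z^*\to0$ along the iterates. Theorem S2 and compactness then give $M>1$ at all late iterations. By (3), the positive sequence $z\cdot z^*$ is eventually increasing, a contradiction.

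**Step 4: Local maxima.** Starts with $z\cdot z^*\neq0$ are dense. Lemma 6 therefore excludes bad local maxima. ∎

**Proof of Corollary 1.** We first show that the Fisher information $\mathcal I$ at the truth is positive definite. A nonzero null direction would give $L_1e^{2z^*\cdot x}+L_2=0$ on the sphere, with affine functions $L_1,L_2$ that are not both zero. On a suitable great circle, $e^{2S\cos\psi}$ would then be a rational function of $e^{i\psi}$, which is false.

The EM Jacobian at the truth is $\mathrm{Id}-\mathcal I_c^{-1}\mathcal I$, where $\mathcal I_c\succeq\mathcal I$ is the complete-data information (Dempster et al., 1977). So EM is a contraction on a small ball about the truth, in a suitable norm. The population iterates enter this ball after finitely many steps.

By the uniform law of large numbers, the empirical EM map converges in $C^1$ on this ball and near those finitely many iterates. Thus, with probability tending to one, its iterates also enter the ball and contract to a fixed point. The empirical map moves the truth by $O_P(n^{-1/2})$, which bounds the distance to that fixed point. ∎

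#### B.1.2 Auxiliary Theorems

At a fixed point with $\kappa>0$, we have $u^*\pm g=(N_\pm/\kappa)(u\pm z)$. Put $\gamma=(N_++N_-)/(2\kappa)$ and $\delta=(N_+-N_-)/(2\kappa)$. Then
$$u^*=\gamma u+\delta z,\qquad g=\delta u+\gamma z.\tag{4}$$
If $z\ne0$, taking inner products with $e$ gives
$$\bar\sigma=\delta s,\qquad \bar T=\gamma s.\tag{5}$$

**Theorem S1.** *The only fixed point with $z\cdot z^*>0$ is the truth.*

*Proof.* **Step 1: The direction.** Let $\Pi$ be the projection onto $e^\perp$. By (4) and (5), $\Pi g=(\bar\sigma/\bar T)\,\Pi u^*$. Comparing with (2),
$$\eta\,(z\cdot z^*)\,\Pi z^*=\big(\bar\sigma/\bar T-\bar h\big)\,\Pi u^*.$$
Take the inner product with $z^*$, use $\Pi u^*\cdot z^*=-\bar\sigma\,(e\cdot z^*)$, and divide by $e\cdot z^*>0$. This gives
$$\eta s\,|\Pi z^*|^2=-\bar\sigma\big(\bar\sigma/\bar T-\bar h\big).$$
The right side is nonpositive by Lemma 4. Hence $e=z^*/S$. It follows that $\bar\sigma=\delta=0$ and $u=u^*/\gamma$.

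**Step 2: The length.** By (5),
$$\gamma=\frac{\mathbb E_p[t\tanh(st)]}{c^*s}.$$
This expression is strictly decreasing in $s$. It equals $1$ at $s=S$, because $\tanh(St)$ is the posterior mean of the $\pm1$ label. Therefore $s>S$ implies $|u|\ge U$, and $s<S$ implies $|u|\le U$.

If the concentration is known, then $|u|^2+s^2=U^2+S^2$, which forces $s=S$.

If it is shared, its fixed-point equation reads $c(\kappa)=c^*\gamma$. Hence
$$\mathbb E_fx=c(\kappa)u=\mathbb E_px,\qquad \mathbb E_f[tH]=c(\kappa)s=\mathbb E_p[tH].$$
By (6) with $n=1$, the function $tH=\sum_l2st^2/(j_l^2+s^2t^2)$ is strictly increasing and concave in $t^2$. If $s\ne S$, Lemma 5 applies to $f$ and $p$ in one order or the other, and contradicts the second equality.

Thus $s=S$, $\gamma=1$ and $u=u^*$. ∎

**Theorem S2.** *Suppose that parameters with $z\cdot z^*\ne0$ converge to a fixed point with $z\cdot z^*=0$. Then $\liminf M>1$.*

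*Proof.* The value $\kappa^+$ is continuous in $z$ and equals $\kappa$ at the fixed point. If $\kappa>0$ and $N_+N_-=0$ there, then $\lambda\to\infty$ and the claim holds. Three cases remain.

**Case 1: $z\ne0$ and $N_\pm>0$.** By (5),
$$\lambda=\frac{\gamma}{\gamma^2-\delta^2}=\frac{s\bar T}{\bar T^2-\bar\sigma^2}.$$
By (2), $\beta s=\bar T-\bar h\bar\sigma$. Lemma 4 gives
$$\lambda\beta=\frac{\bar T^2-\bar T\bar h\bar\sigma}{\bar T^2-\bar\sigma^2}\ge1.$$
Since $\eta S^2>0$, we get $M>1$.

**Case 2: $z=0$, known concentration.** Here $N_\pm=U>0$, $\lambda=\kappa^*/U>1$ and $\beta=1$.

**Case 3: $z=0$, shared concentration.** Here $A(\kappa)=c^*U$, so $\kappa<\kappa^*$ and $\kappa=c^*U/c(\kappa)\le U$. We have $\lambda\to c^*/c(\kappa)$. This is immediate if $U>0$. If $U=0$, it follows from $N_+=N_-$, which gives $\lambda=c^*/c(\kappa^+)$.

Put $t=z^*\cdot x/S$. By (8),
$$M\to\frac{c^*\big(1+c_{d+2}(\kappa^*)S^2\big)}{c(\kappa)}=\frac{\mathbb E_pt^2}{\mathbb E_ft^2}.$$
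The densities $p$ and $f$ have the same mean, so this ratio exceeds $1$ by Lemma 5. ∎

#### B.1.3 Technical Lemmas

We use the classical product formula (Watson, 1944, §15.41). For $n\ge1$, let $j_l$ be the positive zeros of the Bessel function $J_{n/2-1}$. Then
$$Z_n(\kappa)=\prod_l\Big(1+\frac{\kappa^2}{j_l^2}\Big),\qquad c_n(\kappa)=\sum_l\frac2{j_l^2+\kappa^2}.\tag{6}$$
Here $Z_1=\cosh$. In particular, $c_n$ is strictly decreasing. For $n>2$, a proof of this monotonicity by Turán's inequality appears in Yi et al. (2025, Lemma 8).

Taking the factors of (6) one at a time gives the following fact.

**(P)** If $v'>v\ge0$, then $y\mapsto\log\big(Z_n(v'\sqrt y)/Z_n(v\sqrt y)\big)$ is strictly increasing and strictly concave.

**Lemma 1.** *For smooth $F$, with all functions $c_n$ evaluated at $|\theta|$,*
$$\mathbb E_\theta[xF]=c_d\,\tilde{\mathbb E}_\theta[\nabla F+\theta F],\tag{7}$$
$$\mathbb E_\theta[xx^\top]=c_d\,(\mathrm{Id}+c_{d+2}\,\theta\theta^\top),\qquad 1=d\,c_d+A_dA_{d+2}.\tag{8}$$
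*If $F$ depends only on $t=e\cdot x$, then, at fixed $|\theta|$ and with $\sigma=e\cdot\theta$,*
$$\frac{d}{d\sigma}\mathbb E_\theta F=c_d\,\tilde{\mathbb E}_\theta F'.\tag{9}$$

*Proof.* The divergence theorem gives (7) up to a constant, and $F=1$ identifies the constant.

The uniform measure on $\mathbb S^{d+1}$ projects to the uniform measure on the unit ball of $\mathbb R^d$. So $\tilde{\mathbb E}_\theta$ is a vMF expectation in dimension $d+2$, and $\tilde{\mathbb E}_\theta x=c_{d+2}\theta$. Applying (7) to the coordinate functions, and then taking the trace, gives (8).

For (9), rotate $e$ with velocity $\xi\perp e$. Then $\sigma$ changes at rate $\xi\cdot\theta$. By (7), the expectation changes at rate $\mathbb E_\theta[F'\,\xi\cdot x]=c_d\,(\xi\cdot\theta)\,\tilde{\mathbb E}_\theta F'$. ∎

**Lemma 2.** *The function $h$ is odd, strictly increasing, and concave on $[0,\kappa^*]$. The function $T$ is even, positive, and increasing on $[0,\kappa^*]$. Moreover, $h'/s$ is positive and continuous, and tends uniformly to $c_{d+2}(\kappa^*)$ as $s\to0$.*

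*Proof.* Let $\mathbb E^{(n)}$ denote vMF expectation in dimension $n$, with the same $\kappa^*$ and $\sigma$. By (9),
$$h'=c_{d+2}\,s\,\mathbb E^{(d+4)}[1-H^2],\qquad h''=c_{d+2}c_{d+4}\,\mathbb E^{(d+6)}H'',\qquad T'=\mathbb E^{(d+2)}(tH)'.$$
In each dimension, the density of $t$ is $e^{\sigma t}$ times an even function. So for $\sigma\ge0$, an odd function that is nonnegative on $[0,1]$ has nonnegative expectation. Apply this to $-H''$ and $(tH)'$. The remaining claims follow from symmetry and the formula for $h'$. ∎

**Lemma 3.** *For $0\le\sigma\le\kappa^*$, we have $T(\sigma)-\sigma\le T(0)\,(1-h(\sigma))$.*

*Proof.* Put $v=(\kappa^{*2}-\sigma^2)^{1/2}$. Under $\tilde{\mathbb E}_\theta$, the density of $t$ is proportional to $e^{\sigma t}k_v(t)$, where
$$k_v(t)=(1-t^2)^{(d-1)/2}\,Z_{d+1}\big(v\sqrt{1-t^2}\big).$$
This function is even and vanishes at $\pm1$. By (6), $V=-\log k_v$ is convex.

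Let $G=1-H>0$. By (7), $T(\sigma)=\tilde{\mathbb E}_\theta[H'+\sigma H]$, so $T(\sigma)-\sigma=-\tilde{\mathbb E}_\theta[G'+\sigma G]$. Integration by parts gives
$$\frac{T(\sigma)-\sigma}{1-h(\sigma)}=-\frac{\int V'\,G\,e^{\sigma t}k_v\,dt}{\int G\,e^{\sigma t}k_v\,dt}.$$
Hold $v$ fixed. The right side is nonincreasing in $\sigma$, because its derivative is minus the covariance of the increasing functions $V'$ and $t$. It is therefore at most its value at $\sigma=0$, which is $\int H'k_v/\int k_v$.

By (P), $k_{\kappa^*}/k_v$ is nonincreasing in $|t|$, and so is $H'$. Hence
$$\frac{\int H'k_v}{\int k_v}\le\frac{\int H'k_{\kappa^*}}{\int k_{\kappa^*}}=T(0).\qquad∎$$

**Lemma 4.** *For all $\sigma_\pm\in[-\kappa^*,\kappa^*]$, we have $\bar T\,\bar h\,\bar\sigma\le\bar\sigma^2$.*

*Proof.* By symmetry, it suffices to prove $\bar T\bar h\le\bar\sigma$ when $\bar\sigma\ge0$.

Suppose first that both $\sigma_\pm\ge0$. Average Lemma 3 and use $T(0)\le\bar T$. This gives $\bar T-\bar\sigma\le\bar T(1-\bar h)$, as required. In particular, $T(a)h(a)\le a$ for $a\ge0$.

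Otherwise the two values are $a$ and $-b$, with $a\ge b>0$. Concavity gives $h(b)\ge b\,h(a)/a$, so $0\le\bar h\le\bar\sigma\,h(a)/a$. Also $\bar T\le T(a)$. Therefore $\bar T\bar h\le\bar\sigma\,T(a)h(a)/a\le\bar\sigma$. ∎

**Lemma 5.** *Let $\nu\perp e$ be unit vectors, and let $P_{v,s}$ be the equal mixture with parameters $v\nu\pm se$. Suppose that $v'\ge v\ge0$, that $s'>s\ge0$, and that $P_{v',s'}$ and $P_{v,s}$ have the same mean. Then, for every continuous, concave, strictly increasing $\varphi$, the expectation of $\varphi(t^2)$ is strictly larger under $P_{v',s'}$.*

*Proof.* Put $y=t^2$. Write $\Delta\psi$ for the expectation of $\psi(y)$ under $P_{v',s'}$ minus that under $P_{v,s}$.

Up to a fixed weight, the density of $y$ is proportional to $Z_1(s\sqrt y)\,Z_{d-1}(v\sqrt{1-y})$. By (P), the log-ratio of the two densities is strictly concave. Their difference is therefore positive between two points $y_1<y_2$ of $[0,1]$, and negative outside.

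Let $\psi$ be concave, and let $L_\psi$ be the slope of its chord over $[y_1,y_2]$. Then $\psi$ minus this chord has the same sign pattern, so
$$\Delta\psi\ge L_\psi\,\Delta y,\tag{10}$$
with strict inequality if $\psi$ is strictly concave. It remains to show that $\Delta y>0$.

If $v=0$, equality of the means gives $v'=0$. The density ratio is then strictly increasing, so $\Delta y>0$.

If $v>0$, consider the conditional mean of $\nu\cdot x$ given $y$:
$$\zeta_v(y)=\sqrt{1-y}\;A_{d-1}\big(v\sqrt{1-y}\big)=\sum_l\frac{2v(1-y)}{j_l^2+v^2(1-y)}.$$
It increases with $v$, so equality of the means gives $\Delta\zeta_v\le0$. It is also strictly concave and strictly decreasing in $y$. By (10), $0>L_{\zeta_v}\Delta y$ with $L_{\zeta_v}<0$. Hence $\Delta y>0$. ∎

**Lemma 6.** *Let $m\ge2$, and let $\phi_0$ be a local maximum of $\ell$ in any of the models. EM started sufficiently near $\phi_0$ stays near $\phi_0$ and converges to a point with likelihood $\ell(\phi_0)$.*

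*Proof.* We use the Łojasiewicz argument, as in Absil et al. (2005). By (1), $\phi_0$ is a local maximum of $Q(\cdot|\phi_0)$. With known or shared concentration, every $b_j$ is nonzero. Otherwise, moving $\mu_j$ would preserve $Q$ and strictly increase $\ell$.

In all models, it follows that $\phi_0$ is the unique maximizer of $Q(\cdot|\phi_0)$, with negative definite Hessian. So EM is smooth near $\phi_0$ and fixes it. Since $\nabla\ell(\phi)$ is the gradient of $Q(\cdot|\phi)$ at $\phi$, in a local chart we have
$$\ell(\phi^+)-\ell(\phi)\ge C^{-1}|\phi^+-\phi|^2,\qquad|\nabla\ell(\phi)|\le C|\phi^+-\phi|.$$

The function $G=\ell(\phi_0)-\ell$ is analytic and locally nonnegative. The Łojasiewicz inequality gives $G^\vartheta\le C|\nabla\ell|$ near $\phi_0$, for some $\vartheta\in(0,1)$. Combining these bounds,
$$|\phi^+-\phi|\le C'\big(G(\phi)^{1-\vartheta}-G(\phi^+)^{1-\vartheta}\big).$$
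Thus the path has length at most $C'G^{1-\vartheta}$, evaluated at its start. It stays in the neighborhood and converges. The steps tend to zero, so $G\to0$. ∎

### B.2 Details of Theorem 2

Write $\kappa=\kappa^*$ and let $\kappa\to\infty$.

#### B.2.1 Proof of Theorem 2

Take distinct $a_2,\dots,a_k$ within Euclidean distance $1/2$ of $-a_1$. Put $B=\sum_{i\ge2}a_i$ and $\nu=B/|B|$. Let $\mathcal C$ be the compact set where $|\mu_j-a_1|\le1/4$ for $j<k$ and $|\mu_k-\nu|\le1/4$. By Lemma 7, uniformly on $\mathcal C$,
$$\ell=C_\kappa-\frac1k\mathrm{KL}\Big(K_{\kappa a_1}\,\Big\|\,\frac1{k-1}\sum_{j<k}K_{\kappa\mu_j}\Big)+\frac{\kappa A(\kappa)}k\,\mu_k\cdot B+o(1),$$
where $C_\kappa$ does not depend on the fit. Both variable terms are maximal at $(a_1,\dots,a_1,\nu)$.

Consider a boundary point of $\mathcal C$. If $|\mu_k-\nu|=1/4$, the linear term loses $\Omega(\kappa)$. If $|\mu_j-a_1|=1/4$ for some $j<k$, consider the cap of radius $1/8$ about $a_1$. Its masses under the two arguments of the divergence differ by at least $1/(k-1)-o(1)$. By Pinsker's inequality, the divergence is bounded away from zero.

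Hence the maximum over $\mathcal C$ is interior for large $\kappa$. Its gap is at least $\kappa A(\kappa)(k-1-|B|)/k-O(1)$, and $|B|<k-1$. ∎

#### B.2.2 Technical Lemma

**Lemma 7.** *Let $\mathcal C$ be a compact set of positive weights and directions. Suppose that, throughout $\mathcal C$, each $\mu_j$ with $j\in J_i\ne\emptyset$ is strictly closer to $a_i$ than each $\mu_l$ with $l\notin J_i$. Then, uniformly on $\mathcal C$,*
$$\ell=\sum_iw_i^*\,\mathbb E_{\kappa a_i}\log\sum_{j\in J_i}w_jK_{\kappa\mu_j}+o(1).$$

*Proof.* Dropping the other components changes the logarithm by an exponentially small amount on a fixed neighborhood of $a_i$. Elsewhere the change is $O(\kappa)$, and that region has exponentially small probability. ∎

### B.3 Details of Theorem 3

For a fitted component $K_{\kappa\mu_1}$ and a unit vector $\xi\perp\mu_1$, define
$$\Gamma_\xi(x)=\kappa^2(\xi\cdot x)^2-\kappa\,\mu_1\cdot x.$$
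The second derivative of $K_{\kappa\mu}$ along the great circle leaving $\mu_1$ in direction $\xi$ is $\Gamma_\xi K_{\kappa\mu_1}$.

#### B.3.1 Proof of Theorem 3

The density $K_{\kappa_0\mu_0}$ maximizes the one-component likelihood, and $\mathbb E_p[\mu_0\cdot x]=\kappa_0c(\kappa_0)$. By (8),
$$\mathbb E_p\Gamma_\xi=\kappa_0^2\Big(c^*+(1-dc^*)\sum_iw_i^*(\xi\cdot a_i)^2-c(\kappa_0)\Big).$$
Under (A2), this is negative for every $\xi$, so Lemma 8 gives a local maximum. It is bad because $\mathbb E_f\Gamma_\xi=0\ne\mathbb E_p\Gamma_\xi$.

Under the reverse inequality, choose $\xi$ with $\mathbb E_p\Gamma_\xi>0$. Move the components along that great circle with speeds $v_j$, not all zero, such that $\sum_jw_jv_j=0$. The first derivative of $f$ vanishes, and $\ell''=\sum_jw_jv_j^2\,\mathbb E_p\Gamma_\xi>0$. ∎

#### B.3.2 Proofs of Corollaries 2 and 3

**Corollary 2.** Place all true directions at $\pm a$, with unequal positive masses at the two points. For $k=2$, use unequal weights. For $k\ge3$, use equal weights and put $k-1$ directions at $a$.

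Then $\tau=0$ and $0<\kappa_0<\kappa^*$. Since $c$ is strictly decreasing, (A2) holds. It is an open condition, so it persists when coincident directions are separated slightly.

For the last claim, fix such a configuration with $\tau<c(A^{-1}(|\bar a|))$ and let $\kappa^*\to\infty$. Then (A2) holds eventually. The density $f$ stays bounded while $p$ concentrates on finitely many points, so the gap diverges. ∎

**Corollary 3.** Suppose that $\delta=|\theta_1-\theta_2|\le1/4$, which holds initially. On the unit ball, $e^{-\delta}\le r_j/w_j\le e^\delta$ and $|\nabla r_j|\le\delta r_j$. By (7),
$$b_j=c^*w_j(\kappa^*\alpha_ja+\varepsilon_j),\qquad w_j\alpha_j=\tfrac34\tilde{\mathbb E}_{\kappa^*a}r_j-\tfrac14\tilde{\mathbb E}_{-\kappa^*a}r_j,\qquad|\varepsilon_j|\le1.3\,\delta.$$
Here $\alpha_j\ge\frac34e^{-1/4}-\frac14e^{1/4}>\frac14$ and $\sum_jw_j\alpha_j=\frac12$. Consequently,
$$|\mu_j^+-a|\le\frac{2|\varepsilon_j|}{\kappa^*\alpha_j}\le\frac{10.4\,\delta}{\kappa^*},\qquad A(\kappa^+)\le\frac12+\frac{1.3\,\delta}{\kappa^*}\le0.51.$$

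The trace identity in (8) gives $A(\kappa)\ge\kappa/(d+\kappa)$, so $\kappa^+\le1.05\,d$. Therefore $\delta^+\le22\,d\,\delta/\kappa^*\le\delta/2$. By induction, $\mu_j\to a$ and $A(\kappa)\to A(\kappa^*)/2$. ∎

#### B.3.3 Technical Lemma

**Lemma 8.** *Consider a local maximum with known or shared concentration. Suppose that $\mathbb E_p[r_1\Gamma_\xi]<0$ for every unit $\xi\perp\mu_1$. Replace component $1$ by any number of identical copies, with positive weights summing to $w_1$. The result is a local maximum of the larger model.*

*Proof.* Put $D_f(\mu)=\int(p/f)K_{\kappa\mu}$. Its gradient vanishes at $\mu_1$, and its Hessian there is $\mathbb E_p[r_1\Gamma_\xi]/w_1<0$. So $D_f$ is concave on a small ball in a fixed chart. This remains true for all nearby parameters.

Take a nearby fit $f'$ in the larger model, whose copies have weights $\omega_l$ and directions $\nu_l$. Merge them at their weighted average $\bar\nu$ in the chart, and call the result $\bar f$. Using $\log y\le y-1$ and then Jensen's inequality,
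$$\mathbb E_p\log(f'/\bar f)\le\sum_l\omega_l\big(D_{\bar f}(\nu_l)-D_{\bar f}(\bar\nu)\big)\le0.$$
Finally, $\bar f$ is no better than the original local maximum. ∎

### B.4 Details of Theorems 4 and 5

Write $\kappa=\kappa^*$ and let $\kappa\to\infty$. We divide the true directions into three groups, the first being $\{a_1\}$. Group $j$ has total weight $W_j$, weighted sum $B_j$ and center $\nu_j=B_j/|B_j|$.

For a probability vector $\pi$ on $\{1,2,3\}$, put
$$V(a,\pi)=|a|^2+|\nu_1|^2-\sum_l\pi_l|\nu_l|^2-\Big|a+\nu_1-\sum_l\pi_l\nu_l\Big|^2.$$
This expression is translation invariant and homogeneous of degree two in the points. We require three conditions.

- **(B1)** Each $a_i$ is strictly closer to its own center than to the other centers.
- **(B2)** $|\nu_1-\nu_3|>|\nu_1-\nu_2|$.
- **(B3)** For each $i\ge2$, some $\pi$ satisfies $V(a_i,\pi)>|\nu_1-\nu_2|^2/4$.

#### B.4.1 Proof of Theorem 4

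**Step 1: The geometry.** Consider the following planar points, with ordinary means as centers.

| Point | Center | $\pi$ | $V$ |
|---|---|---|---|
| $a_1=(0,0)$ | $\nu_1=(0,0)$ | | |
| $a_2=(1.9,\,2)$ | $\nu_2=(2,0)$ | $(\frac13,\frac12,\frac16)$ | $1.05$ |
| $a_3=(2.1,\,-2)$ | $\nu_2$ | $(\frac12,\frac12,0)$ | $1.2$ |
| $a_4=(0,3)$ | $\nu_3=(0,3)$ | $(\frac12,0,\frac12)$ | $2.25$ |

They satisfy (B1)–(B3). For $k>4$, replace $a_4$ by $k-3$ nearby points.

Map $P\mapsto(\epsilon P,\sqrt{1-\epsilon^2|P|^2},0,\dots,0)\in\mathbb S^{d-1}$. After translation and division by $\epsilon$, the images and their normalized means converge to the planar configuration as $\epsilon\to0$. So (B1)–(B3) hold on a nonempty open set of spherical configurations. Fix one.

**Step 2: A three-component maximum.** By (B1) and Lemma 7, on a small compact neighborhood of $(W,\nu)$ the three-component likelihood is
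$$\sum_jW_j\log w_j+\kappa A(\kappa)\sum_j\mu_j\cdot B_j-\log Z(\kappa)+o(1).$$
Its maximizers on this neighborhood converge to $(W,\nu)$, so they are local maxima for large $\kappa$. Their gap is $\Omega(\kappa)$, because $\sum_j|B_j|<1$. Fix such a maximizer. By Lemma 8, it remains to prove that $\mathbb E_p[r_1\Gamma_\xi]<0$.

**Step 3: Tail masses.** Put $a=a_1$ and
$$I=1-\tfrac12|\nu_1+\nu_2|=1-\sqrt{1-|\nu_1-\nu_2|^2/4}.$$
Call a quantity *negligible* if it is $O(e^{-\kappa I'})$ for some $I'>I$.

Since $f\ge(\min_l w_l)\prod_lK_{\kappa\mu_l}^{\pi_l}$, we have
$$\mathbb E_{\kappa a_i}r_j\le C\,\frac{Z\big(\kappa\,|a_i+\mu_j-\sum_l\pi_l\mu_l|\big)}{Z(\kappa)}.\tag{11}$$
Recall that $\log Z(\kappa y)=\kappa y+o(\kappa)$, uniformly for bounded $y\ge0$. On the sphere, $|a_i+\nu_1-\sum_l\pi_l\nu_l|^2=1-V(a_i,\pi)$. So (B3) makes $\mathbb E_{\kappa a_i}r_1$ negligible for $i\ge2$. Likewise, (B2) with $\pi=(\frac12,0,\frac12)$ makes $\mathbb E_{\kappa a}r_3$ negligible.

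Let $F=r_2/(r_1+r_2)$, so that $r_1=(1-F)(1-r_3)$. This is an increasing logistic function of $e\cdot x$, where $e=(\mu_2-\mu_1)/|\mu_2-\mu_1|$. Uniformly in $x$,
$$\kappa^{-1}\log(FK_{\kappa a})\to\min(\nu_1\cdot x,\ \nu_2\cdot x)-1.$$
The limit has maximum $-I$, attained only at $x_0=(\nu_1+\nu_2)/|\nu_1+\nu_2|$. Hence $\mathbb E_{\kappa a}F=e^{-\kappa(I+o(1))}$, and the normalized measure $FK_{\kappa a}$ concentrates at $x_0$.

**Step 4: Reduction to one term.** By Step 3, $b_1$ differs from $w_1^*A(\kappa)a$ by at most $e^{-\kappa(I+o(1))}$. Since $\mu_1=b_1/|b_1|$, the same bound holds for $|\mu_1-a|$. By (8), $\mathbb E_{\kappa a}\Gamma_\xi=O(\kappa^2|\mu_1-a|^2)$, which is negligible. Thus, uniformly in $\xi$,
$$\mathbb E_p[r_1\Gamma_\xi]=-w_1^*\,\mathbb E_{\kappa a}[F\,\Gamma_\xi]+\text{negligible}.\tag{12}$$
On the right we may replace $\mu_1$ by $a$, and $\xi$ by a nearby unit vector orthogonal to $a$. The error is $O(\kappa^2|\mu_1-a|)\,\mathbb E_{\kappa a}F$, which is again negligible.

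**Step 5: The sign.** Both $F$ and $K_{\kappa a}$ are invariant under orthogonal maps fixing $a$ and $e$. The quadratic form $\mathbb E_{\kappa a}[F\Gamma_\xi]$ on $a^\perp$ is therefore diagonalized by the following two kinds of directions.

If $\xi\in\mathrm{span}(a,e)$, then $|\xi\cdot x_0|$ is bounded away from zero. Step 3 gives
$$\mathbb E_{\kappa a}[F\Gamma_\xi]=\kappa^2\big((\xi\cdot x_0)^2+o(1)\big)\,\mathbb E_{\kappa a}F.$$

If $\xi\perp a,e$, then (7) gives
$$\mathbb E_{\kappa a}[F(\xi\cdot x)^2]=c\,\tilde{\mathbb E}_{\kappa a}F,\qquad \mathbb E_{\kappa a}[F\,a\cdot x]=c\,\tilde{\mathbb E}_{\kappa a}[(a\cdot e)F'+\kappa F].$$
Hence
$$\mathbb E_{\kappa a}[F\Gamma_\xi]=-A(\kappa)\,(a\cdot e)\,\tilde{\mathbb E}_{\kappa a}F'.$$
Here $a\cdot e\to-|\nu_1-\nu_2|/2<0$ and $F'=\kappa|\mu_1-\mu_2|F(1-F)$. Integrating over arbitrarily small neighborhoods of $x_0$ in the ball gives $\tilde{\mathbb E}_{\kappa a}F'\ge e^{-\kappa(I+o(1))}$.

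All eigenvalues are therefore at least $e^{-\kappa(I+o(1))}$. So (12) is negative for large $\kappa$. ∎

#### B.4.2 Proof of Theorem 5

By rescaling, we may use the components $N(\mu,\mathrm{Id}/\kappa)$. First let $n=2$, and take
$$a_1=0,\quad a_2=(1.9,\,1.5),\quad a_3=(2.1,\,-1.5),\quad a_4=(1.5,\,1.9),\quad a_5=(-1.5,\,2.1).$$
The groups $\{a_1\},\{a_2,a_3\},\{a_4,a_5\}$ have means $\nu_1=0$, $\nu_2=(2,0)$ and $\nu_3=(0,2)$, and they satisfy (B1).

Lemma 7 holds with the bound $O(\kappa(1+|x|))$ in its proof. Near $(W,\nu)$, the three-component likelihood is therefore
$$C_\kappa+\sum_jW_j\big(\log w_j-\tfrac\kappa2|\mu_j-\nu_j|^2\big)+o(1).$$
This gives local maxima converging to $(W,\nu)$, with gap $\Omega(\kappa)$. Lemma 8 holds with the same proof and $\Gamma_\xi=\kappa^2(\xi\cdot(x-\mu_1))^2-\kappa$.

Now set $I=1/2$, and let $\mathbb E_i$ be expectation under true component $i$. Polynomial factors in $x$ do not change any exponent below. The Gaussian form of (11) is
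$$\mathbb E_ir_1\le e^{-\kappa(V(a_i,\pi)/2+o(1))}.$$
We have $V=1.05$ for $a_2$ with $\pi=(\frac14,\frac12,\frac14)$, and $V=1.2$ for $a_3$ with $\pi=(\frac12,\frac12,0)$. The points $a_4,a_5$ are their mirror images. So $\mathbb E_ir_1$ is negligible for $i\ge2$.

For $j=2,3$, let $F_j=r_j/(r_1+r_j)$. It depends only on $e_j\cdot x$, where $e_j$ is the unit vector along $\mu_j-\mu_1$. As in Step 3, $\mathbb E_1F_j=e^{-\kappa(I+o(1))}$, and the corresponding measure concentrates at $\nu_j/2$. We have
$$1-r_1=F_2+F_3-F_2r_3-F_3r_2.$$
The last two terms have negligible expectation, because $r_3$ is exponentially small near $\nu_2/2$ and $r_2$ is exponentially small near $\nu_3/2$.

Stationarity gives $\mu_1=\mathbb E_p[r_1x]/\mathbb E_pr_1$, so $|\mu_1|\le e^{-\kappa(I+o(1))}$. As in Step 4, we may replace $\mu_1$ by $0$ in $\Gamma_\xi$. Independence of orthogonal coordinates then yields
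$$\mathbb E_p[r_1\Gamma_\xi]=-\frac{\kappa^2}5\sum_{j=2,3}(1+o(1))\,(\xi\cdot e_j)^2\,\mathbb E_1F_j+\text{negligible}.$$
The vectors $e_2,e_3$ converge to an orthonormal basis. So this is negative for every unit $\xi$, and Lemma 8 applies.

For $n>2$, embed the example in a coordinate plane. Projection onto that plane cannot increase $\mathrm{KL}(p\|f)$, and it preserves the divergence at the planar fit. That fit is therefore still a local maximum. ∎

### B.5 Details of Theorem 6

Choose a mixture $q$ of $k-1$ vMF components with mean zero, and a point $a$ with $q(a)<1/4$. Sufficiently concentrated components at $k-1$ equally spaced points of a great circle will do, with $a$ different from these points. Put $p=\frac12K_{\kappa a}+\frac12q$.

For $\kappa>R$, define
$$\Omega=\big\{\theta:\ |\theta|>R,\ \big|\theta/|\theta|-a\big|<1/R\big\}.$$
We maximize $\ell$ subject to $\theta_1,\dots,\theta_{m-1}\in\bar\Omega$ and $|\theta_m|\le1$, allowing zero weights. We show that the maximizer is interior and has $f\ne p$.

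**Step 1: Existence.** Take a maximizing sequence. Pass to a subsequence along which the weights converge, and each $\theta_j$ either converges or tends to infinity in a limiting direction. Components of the second kind tend to zero almost everywhere.

The density $p$ is bounded, and the functions $\log^+f$ are uniformly integrable. By the reverse Fatou lemma, the limiting sub-probability mixture has likelihood at least the supremum. Renormalizing it gives a maximizer $f$.

**Step 2: The last component.** Comparison with the fit $\frac12K_{\kappa a}+\frac12K_0$, together with convexity of the divergence, gives
$$\mathrm{KL}(p\|f)\le\tfrac12\mathrm{KL}(q\|1).\tag{13}$$
Let $R\to\infty$ with any $\kappa>R$, and suppose that $(w_m,\theta_m)\to(w,\theta)$. Away from $a$, we have $p\to q/2$ and $f\to wK_\theta$. Apply Fatou's lemma to $p\log(p/f)-p+f\ge0$. Since $q$ has mean zero,
$$\liminf\mathrm{KL}(p\|f)\ge\tfrac12\mathrm{KL}(q\|1)+\tfrac12\log Z(|\theta|)+\tfrac12\big(2w-1-\log(2w)\big).$$
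Together with (13), this forces $(w,\theta)=(\frac12,0)$, and the gap tends to $\frac12\mathrm{KL}(q\|1)>0$.

We can therefore fix $R$ such that, for all $\kappa>R$,
$$|\theta_m|<1,\qquad0<w_m<1,\qquad f\ge\tfrac14,\qquad f\ne p,\qquad\sup_{\theta\in\bar\Omega}\int qK_\theta\le\tfrac14.$$

**Step 3: No positive weight on $\partial\Omega$.** Put $D(\theta)=\int(p/f)K_\theta$. Optimality of the weights gives $D(\theta_j)=1$ whenever $w_j>0$.

Let $\mathcal N$ be the cap of radius $1/(2R)$ about $a$. On $\mathcal N$, the densities $K_\theta$ with $\theta\in\partial\Omega$ are bounded by a constant $C_R$. For these $\theta$,
$$D(\theta)\le\tfrac12+\tfrac12C_R\,\mathbb E_{\kappa a}[1/f]+2\sup_{x\notin\mathcal N}K_{\kappa a}(x).$$
The last term vanishes as $\kappa\to\infty$. By (13), $\mathbb E_p\log^+(p/f)$ is bounded, while $p\to\infty$ in $K_{\kappa a}$-probability. Hence $f\to\infty$ in that probability too. Since $1/f\le4$, the middle term also vanishes. Thus $D<1$ on $\partial\Omega$ for large $\kappa$.

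**Step 4: No zero weights.** Some $j<m$ has positive weight, so $D=1$ at a point of $\Omega$. Suppose that another component has zero weight. It can be moved anywhere in $\Omega$ at no cost, so optimality requires $D\le1$ throughout $\Omega$.

Because $|x|=1$, both $Z(|\theta|)$ and $Z(|\theta|)D(\theta)$ solve $\Delta\Psi=\Psi$, where $\Delta$ is now the Laplacian. Therefore
$$\Delta D+2\,\nabla\log Z\cdot\nabla D=0.$$
By the strong maximum principle (Gilbarg and Trudinger, 2001, Theorem 3.5), a solution that attains its maximum inside a connected domain is constant. So $D\equiv1$ on $\Omega$. Uniqueness of the Laplace transform gives $p=f$, contradicting Step 2.

All weights are thus positive and all constraints are inactive. The maximizer is a bad local maximum of the unconstrained likelihood. ∎
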